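\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\allowdisplaybreaks
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cen}{mid}
\def\rmd{\,\mathrm d}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\C{\mathbb C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title{STFT Phase Retrieval with One Window Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of nonseparable signals from phaseless lattice samples of the short time Fourier transform. Chen, Lu, Sun and Zhao proved uniqueness with two compactly supported windows and at least eight samples per unit area. We show that one smooth compactly supported window and $3+\varepsilon$ samples per unit area suffice, for any prescribed bound on the gaps of the signal. The result holds for all nonseparable locally integrable functions and Radon measures. The constant three is optimal. Below it, every finite family of compactly supported windows fails for some nonseparable measure, and even for a nonseparable Schwartz function if the windows are piecewise exponential polynomials.
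\end{abstract}

\maketitle

\section{Introduction}

A detector in diffraction imaging measures the intensity of a wave but not its phase. The task of reconstructing a signal $f$ from such data is known as phase retrieval. The data do not change when $f$ is multiplied by a number in $\mathbb T=\{z\in\C:|z|=1\}$, so one can only hope to determine $f$ up to such a factor, called a global phase.

We consider measurements given by the short time Fourier transform (STFT). In this paper a \emph{signal} is a complex Radon measure on $\R$, with no restriction on its growth. In particular, every function in $L^1_{loc}(\R)$ is a signal. A \emph{window} is a bounded Borel function with compact support. The STFT is
\[
 \mathcal V_\phi f(t,\omega)=\int_\R \overline{\phi(x-t)}\,e^{-2\pi ix\omega}\rmd f(x),\qquad (t,\omega)\in\R^2 .
\]
If $r$ windows are sampled on $a\Z\times b\Z$, we call $r/(ab)$ the \emph{redundancy}. It is the number of samples per unit area.

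For the whole space $L^2(\R)$, no single $\phi\in L^2(\R)$ gives uniqueness on a lattice. This was shown by Alaifari and Wellershoff \cite{AW} for the Gaussian and by Grohs and Liehr \cite{GL} in general. Grohs, Liehr and Rathmair \cite{GLR} obtained uniqueness with four combinations of Hermite functions and redundancy $16$. Sun and Zhou \cite{SZ} lowered this to $8$, which is optimal for those functions. One Gaussian suffices on certain uniformly discrete sets which are not lattices, by a theorem of de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT}.

A compactly supported window cannot compare the phases on the two sides of a long gap in the signal. This leads to the following notions, the first of which is taken from \cite{CLSZ}.

\begin{definition}
A signal is $L$-nonseparable if its restriction to every open interval of length $L$ is nonzero.

Windows $\phi_1,\dots,\phi_r$ do $L$-phase retrieval on $\Lambda\subset\R^2$ if the following holds. Whenever $f$ is an $L$-nonseparable signal, $g$ is any signal, and $|\mathcal V_{\phi_l}f|=|\mathcal V_{\phi_l}g|$ on $\Lambda$ for $1\le l\le r$, we have $g=cf$ for some $c\in\mathbb T$.
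\end{definition}

Our starting point is a theorem of Chen, Lu, Sun and Zhao \cite[Theorem 1.1]{CLSZ}. For $0<a\le B$ and $1\le p<\infty$, they showed that two suitable windows supported in $[-B,B]$, sampled on $a\Z\times(4B)^{-1}\Z$, determine every $(2B-a)$-nonseparable function in $L^p(\R)$. The redundancy is $8B/a\ge8$. For locally integrable functions their scheme needs additional samples off the lattice. In \cite[Section 2.2]{CLSZ2} the same authors asked whether one compactly supported window could be enough, and proved that the rectangular window fails on every rectangular lattice and for every $L$.

We show that one well-chosen window is enough, and we find the critical redundancy. A window is called a \emph{piecewise exponential polynomial} if there is a finite set such that, on each complementary interval, the window is a linear combination of functions $x^\mu e^{\zeta x}$ with $\mu\in\{0,1,\dots\}$ and $\zeta\in\C$. Examples are B-splines and the Hann and Hamming windows.

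\begin{theorem}\label{thm:main}
Let $a,b>0$.
\begin{enumerate}
\item Suppose that $1/(ab)>3$ and that $1/(ab)\ne 3+1/k$ for every integer $k\ge1$. Let $L=(1/b-3a)/180$. Then there is a nonnegative window $\phi$ which does $L$-phase retrieval on $a\Z\times b\Z$. It can be chosen in $C_c^\infty(\R)$, or alternatively as a piecewise exponential polynomial.
\item Suppose that $r/(ab)<3$. Then for any windows $\phi_1,\dots,\phi_r$ and any $L>0$, there are $L$-nonseparable finite measures $f,g$ which do not agree up to a global phase and satisfy
\[
 |\mathcal V_{\phi_l}f(ma,nb)|=|\mathcal V_{\phi_l}g(ma,nb)|,\qquad m,n\in\Z,\ 1\le l\le r .
\]
If the windows are piecewise exponential polynomials, then $f$ and $g$ can be taken to be Schwartz functions.
\end{enumerate}
\end{theorem}

The gap length $L$ can be prescribed without changing the redundancy. Hence the theorem applies to each of the signal classes in \cite[Theorem 1.1]{CLSZ}.

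\begin{corollary}\label{cor}
Fix $L>0$ and $r\ge1$. The infimum of the redundancies with which $r$ windows can do $L$-phase retrieval on a rectangular lattice is $3$. For piecewise exponential polynomial windows, the infimum remains $3$ when the signals are restricted to $L^p(\R)$ or $L^p_{loc}(\R)$, $1\le p\le\infty$.
\end{corollary}

The window in Theorem~\ref{thm:main} may have a long support. Our second result keeps both the support and the lattice of \cite{CLSZ} and removes one of the two windows.

\begin{theorem}\label{thm:short}
Let $0<a<B$ and $L=(B-a)/150$. Then there is a nonnegative window $\phi\in C^\infty_c(\R)$ with $\supp\phi\subset[-B,B]$ which does $L$-phase retrieval on $a\Z\times(4B)^{-1}\Z$.
\end{theorem}

For fixed $a$ and $B$, this $L$ is smaller than the value $2B-a$ in \cite{CLSZ}. Replacing $(a,B)$ by $(ta,tB)$ multiplies $L$ by $t$ and preserves the density. So in both theorems the price for fewer windows and samples is a specially designed window which is longer relative to $L$.

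Our windows are explicit. Each consists of a main piece, whose translates cover the line, and a few short pieces. The parts of the signal seen by the short pieces are recovered first, and then serve as references for the rest.

Several ingredients have earlier sources. Separating the cross terms of an autocorrelation is the principle of Fourier holography and of phase retrieval for disconnected supports \cite{CF,LRJN}. The periodicity forced by equal moduli on two parallel lines was used by Wellershoff \cite{W}. The last step of Section~\ref{sec:suff} is close in spirit to conjugate phase retrieval, where three times the Nyquist rate also occurs \cite{LLW}. The lower bound builds on the argument of Gao, Sun, Wang and Xu \cite{GSWX} that affine phase retrieval in $\C^d$ needs $3d$ measurements.

Section 2 contains the facts on compactly supported measures that we need. In Section 3 we prove Theorem~\ref{thm:short}. In Section 4 we prove Theorem~\ref{thm:main} and Corollary~\ref{cor}, and list the cases which remain open.

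\section{Preliminaries}

This section fixes the notation and proves the three lemmas on which both constructions rest.

\subsection{Notation}
Let $\mathcal M_c$ be the convolution algebra of compactly supported complex measures on $\R$. For $u\in\mathcal M_c$, the Fourier transform
\[
 \hat u(z)=\int_\R e^{-2\pi ixz}\rmd u(x),\qquad z\in\C,
\]
is entire. In particular, $\mathcal M_c$ has no zero divisors.

We write $\tau_yu(x)=u(x-y)$ and $u^*(x)=\overline{u(-x)}$, with the usual meaning for measures, and we call $u$ \emph{Hermitian} if $u^*=u$. For a meromorphic function $R$, put $R^\#(z)=\overline{R(\bar z)}$. Then $\widehat{u^*}=\hat u^\#$.

A measure $u$ is \emph{carried} by a set $I$ if $|u|(\R\setminus I)=0$. If $u$ and $v$ are carried by intervals $I$ and $I'$, then $u*v^*$ is carried by $I-I'=\{x-y:x\in I,\ y\in I'\}$. We abbreviate
\[
 \langle c\rangle=(c-\tfrac12,\,c+\tfrac12).
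\]

If $\phi$ does $L$-phase retrieval on $a\Z\times b\Z$ and $t>0$, then $\phi(\cdot/t)$ does $tL$-phase retrieval on $ta\Z\times(b/t)\Z$. We use this to normalize $L=1$.

\subsection{Supports and autocorrelations}
We recall Titchmarsh's convolution theorem.

\begin{proposition}[{\cite[Theorem 4.3.3]{H}}]\label{prop:T}
For nonzero $u,v\in\mathcal M_c$, the convex hull of $\supp(u*v)$ is the sum of the convex hulls of $\supp u$ and $\supp v$.
\end{proposition}

For $u\ne0$, let $\cen u$ be the midpoint of the convex hull of $\supp u$. Then $\cen(u*v^*)=\cen u-\cen v$. Hence, for nonzero $u,v\in\mathcal M_c$,
\begin{equation}\label{eq:mid}
 u*v^*+v*u^*=0\quad\Longrightarrow\quad \cen u=\cen v .
\end{equation}

Let $T>0$, and let $\Pi_Tu$ be the image of $u\in\mathcal M_c$ under the quotient map $\R\to\R/T\Z$. Given bounded open intervals $I_0,\dots,I_s$, we call an ordered pair $(j,k)$ \emph{isolated} if $I_j-I_k$ has length less than $T$ and is disjoint from $I_{j'}-I_{k'}+T\Z$ for all $(j',k')\ne(j,k)$.

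\begin{lemma}\label{lem:iso}
Let $u_j,v_j\in\mathcal M_c$ be carried by $I_j$, and put $u=\sum_ju_j$, $v=\sum_jv_j$. Suppose that $|\hat u(n/T)|=|\hat v(n/T)|$ for all $n\in\Z$. Then
\begin{equation}\label{eq:per}
 \Pi_T(v*v^*-u*u^*)=0 .
\end{equation}
If $(j,k)$ is isolated and $u_j,u_k\ne0$, then the quotients $R_j=\hat v_j/\hat u_j$ and $R_k=\hat v_k/\hat u_k$ satisfy $R_jR_k^\#=1$.
\end{lemma}

\begin{proof}
The Fourier coefficients of the measure in \eqref{eq:per} are $|\hat v(n/T)|^2-|\hat u(n/T)|^2=0$, so it vanishes. Expand it as a sum over ordered pairs and restrict it to the image of $I_j-I_k$. Only the pair $(j,k)$ contributes, and the quotient map is injective on $I_j-I_k$. Therefore $v_j*v_k^*=u_j*u_k^*$. Taking Fourier transforms gives the claim.
\end{proof}

\subsection{Quotients of Fourier transforms}
The next lemma is a form of the two-line argument in \cite{W}. We give a direct proof.

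\begin{lemma}\label{lem:per}
Let $u,v\in\mathcal M_c$ with $u\ne0$, and let $R=\hat v/\hat u$. If $R(z+i\kappa)=R(z)$ for some $\kappa>0$, then $v=cu$ for a constant $c$.
\end{lemma}

\begin{proof}
Choose $z_0$ with $\hat u(z_0)\neq0$ and put $c=R(z_0)$. For each integer $k\ge0$ we have the identity of entire functions $\hat v(z+ik\kappa)\hat u(z)=\hat u(z+ik\kappa)\hat v(z)$. At $z=z_0$ it gives
\[
 \int_\R e^{2\pi k\kappa x}e^{-2\pi ixz_0}\rmd(v-cu)(x)=0 .
\]
Polynomials in $e^{2\pi\kappa x}$ are dense in the continuous functions on any compact interval. Hence $v=cu$.
\end{proof}

Now fix a time step $a$, a nonnegative window $\phi$, a $1$-nonseparable signal $f$ and a signal $g$. For $m\in\Z$ and an open interval $I$ of length at least $1$ on which $\phi>0$, put
\[
 f_{m,I}=1_I\,\phi\,\tau_{-ma}f,\qquad g_{m,I}=1_I\,\phi\,\tau_{-ma}g,\qquad
 R_{m,I}=\widehat{g_{m,I}}\big/\widehat{f_{m,I}} .
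\]
The quotient is defined because $f_{m,I}\ne0$. It equals a constant $c$ if and only if $g=cf$ on $ma+I$. If $\{\phi>0\}$ is the disjoint union of such intervals $I_0,\dots,I_s$, then
\begin{equation}\label{eq:pieces}
 |\mathcal V_\phi f(ma,\omega)|=\Big|\sum_{j=0}^s\widehat{f_{m,I_j}}(\omega)\Big| ,
\end{equation}
and likewise for $g$. Different positions of the window are related as follows.

\begin{lemma}\label{lem:link}
Let $N\in\Z$ and $\kappa\in\R$. If $\phi(x+Na)=e^{2\pi\kappa x}\phi(x)$ for $x\in I$, then
\[
 R_{m,I+Na}(z)=R_{m+N,I}(z+i\kappa),\qquad m\in\Z .
\]
\end{lemma}

\begin{proof}
We have $\tau_{-Na}f_{m,I+Na}=e^{2\pi\kappa x}f_{m+N,I}$, and the same holds for $g$. Take Fourier transforms and divide.
\end{proof}

\section{Phase retrieval from samples at the Nyquist rate}

In this section the window is supported in $[-B,B]$ and the frequency step is $1/(4B)$. The samples then determine the whole autocorrelation of each windowed signal.

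\begin{proof}[Proof of Theorem~\ref{thm:short}]
If $a\ge B/3$, then $50L\le\min\{a,B-a\}$. If $a<B/3$, we keep $L$ and replace $a$ by one of its multiples in $[B/3,2B/3]$. This only discards samples, and the same inequality then holds. After a dilation we may therefore assume that
\[
 L=1,\qquad a\ge50,\qquad B\ge a+50 .
\]
Consider the disjoint intervals $I_0=(-a+5,6)$ and
\begin{gather*}
 I_1=\langle -a+1\rangle,\quad I_2=\langle -a+3\rangle,\quad I_3=\langle -a-20\rangle,\quad I_4=\langle -a-40\rangle,\\
 I_5=\langle a+1\rangle,\quad I_6=\langle a+3\rangle,\quad I_7=\langle a+40\rangle .
\end{gather*}
Note that $I_5=I_1+2a$ and $I_6=I_2+2a$. Let $\phi$ be positive on these eight intervals and zero elsewhere, with
\begin{equation}\label{eq:w1}
 \phi(x+2a)=e^{2\pi jx}\phi(x),\qquad x\in I_j,\ j=1,2 .
\end{equation}
To obtain $\phi\in C_c^\infty(\R)$, take a smooth bump on each interval other than $I_5,I_6$, and define $\phi$ on these two by \eqref{eq:w1}.

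Let $f$ be $1$-nonseparable and let $g$ have the same measurements. For $m\in\Z$ write $u_j=f_{m,I_j}$, $v_j=g_{m,I_j}$, $u=\sum_ju_j$ and $v=\sum_jv_j$. All the sets $I_j-I_k$ lie in $(-2B,2B)$. So \eqref{eq:pieces} and Lemma~\ref{lem:iso}, with $T=4B$, give
\begin{equation}\label{eq:auto}
 v*v^*=u*u^* .
\end{equation}
The rest of the proof has four steps.

(i) \emph{The signals are proportional on the short intervals.}
For $5\le j\le7$ and $1\le k\le4$ we have $I_j-I_k=2a+c_{jk}+(-1,1)$, where $c_{jk}$ is given by
\[
\begin{array}{c|rrrr}
 &k=1&k=2&k=3&k=4\\ \hline
 j=5&0&-2&21&41\\
 j=6&2&0&23&43\\
 j=7&39&37&60&80
\end{array}
\]
All other sets $I_j-I_k$ lie to the left of $2a+36$. Hence the six pairs $(7,1)$, $(7,2)$, $(7,3)$, $(7,4)$, $(5,4)$, $(6,4)$ are isolated. By Lemma~\ref{lem:iso}, there is a nonzero meromorphic function $P_m$ such that
\[
 R_{m,I_k}=P_m\quad(1\le k\le4),\qquad R_{m,I_j}=1/P_m^\#\quad(5\le j\le7).
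\]
Lemma~\ref{lem:link} and \eqref{eq:w1} give
\[
 P_{m+2}(z+i)=1/P_m^\#(z)=P_{m+2}(z+2i).
\]
Since $m$ is arbitrary, Lemma~\ref{lem:per} shows that each $P_m$ is a nonzero constant $c_m$. Moreover,
\begin{equation}\label{eq:cm}
 c_{m+2}\,\overline{c_m}=1 .
\end{equation}

(ii) \emph{The measure $w=v_0-c_mu_0$ is supported in $[-7,7]$.}
Put $p=u_0+\dots+u_4$, $q=u_5+u_6+u_7$ and $\tilde p=c_mp+w$. Then $u=p+q$ and $v=\tilde p+q/\overline{c_m}$. So \eqref{eq:auto} becomes
\[
 \frac{q*w^*}{\overline{c_m}}
 =p*p^*-\tilde p*\tilde p^*+\big(1-|c_m|^{-2}\big)\,q*q^*-\frac{w*q^*}{c_m}.
\]
Since $p$ and $\tilde p$ are carried by $(-a-40.5,6)$, the right side is supported in $(-\infty,a+46.5]$. Since $u_7\ne0$, we have $\max\supp q\ge a+39.5$. If $w\ne0$, Proposition~\ref{prop:T} yields
\[
 a+39.5-\min\supp w\le a+46.5 .
\]
Thus $\min\supp w\ge-7$. Also $\max\supp w\le6$, because $w$ is carried by $I_0$.

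(iii) \emph{The constants agree.}
By (ii), $g=c_mf$ on $ma+(-a+5,-7)$. This interval contains $ma+\langle-40\rangle=(m+1)a+I_4$, on which $g=c_{m+1}f$ and $f\ne0$. Hence $c_m=c_{m+1}$ for all $m$. By \eqref{eq:cm}, the common value lies in $\mathbb T$. Dividing $g$ by it, we may assume that $c_m=1$ for all $m$.

(iv) \emph{The measure $w$ vanishes.}
Now $v=u+w$, and \eqref{eq:auto} reads
\[
 w*w^*+\sum_{j=0}^7\big(w*u_j^*+u_j*w^*\big)=0 .
\]
The term $w*u_3^*$ is carried by $(a+12.5,a+27.5)$. Apart from $-I_3$, each of the intervals $\pm I_j$ lies to the left of $a+3.5$ or to the right of $a+39.5$. By (ii), all other terms therefore vanish on $(a+10.5,a+32.5)$. It follows that $w*u_3^*=0$. As $u_3\neq0$, we get $w=0$.

Thus $g=f$ on $ma+I_0$ for all $m$, and these intervals cover $\R$.
\end{proof}

\begin{remark}
The exponential factors in \eqref{eq:w1} have an essential role: no step function does $L$-phase retrieval on a rectangular lattice.
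\end{remark}

This follows from the construction in \cite[Theorem 2.6]{CLSZ2}. Take $f=\beta_1*\mu$ and $g=\beta_2*\mu$, where $\beta_1,\beta_2$ are narrow, linearly independent bumps with $|\hat\beta_1|=|\hat\beta_2|$ on $\R$. Here $\mu$ is a sum of point masses, placed so that the translated bumps are disjoint, leave gaps shorter than $L$, and avoid the jumps of all $\tau_{ma}\phi$.

\section{Phase retrieval near the critical density}

We now allow frequency steps for which the autocorrelation is known only after periodization. Throughout this section $T=1/b$.

\subsection{Redundancy greater than three}\label{sec:suff}
We place one short piece about half a period away from the main piece. Its two cross terms with the main piece are then folded onto each other, which lowers the redundancy from four to three. The folding leaves a reflection ambiguity, as does the autocorrelation of the remaining pieces. We arrange that the two reflections have different centers.

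\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
After a dilation we may assume that $L=1$, that is,
\[
 T=3a+180 .
\]
We proceed in four steps.

(i) \emph{Construction of the window.}
Let $\Gamma=a\Z+T\Z=a\Z+180\Z$. Since $1/(ab)=3+180/a$, the hypothesis says that $a\notin180\Z$. So either $\Gamma$ is dense in $\R$, or $\Gamma=(180/n)\Z$ for an integer $n\ge2$.

If $\Gamma\ne90\Z$, then $\Gamma$ has an element in $(0,60]$, and a multiple of this element lies in $(30,60]$. In this case we choose $\lambda\in(15,30]$ with $2\lambda\in\Gamma$. If $\Gamma=90\Z$, we put $\lambda=30$. In both cases we choose $d\in\{2,6\}$ with
\begin{equation}\label{eq:d}
 |90-3\lambda-d|\ge2 .
\end{equation}
Define
\begin{gather*}
 I_0=\Big(-\frac{a+1}2,\frac{a+1}2\Big),\qquad
 I_1=\Big\langle-\frac a2-\lambda\Big\rangle,\qquad
 I_2=\Big\langle\frac a2+\lambda\Big\rangle,\\
 I_3=\Big\langle\frac a2+d\Big\rangle,\qquad
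 I_4=\Big\langle\frac T2+d\Big\rangle .
\end{gather*}
These intervals are disjoint and lie in an interval of length less than $T$. Hence they are disjoint modulo $T$.

We have $I_2=I_1+a+2\lambda$ and $I_4=I_3+a+90$. Put $(p,q)=(1,2)$ if $\Gamma\ne90\Z$, and $(p,q)=(3,4)$ if $\Gamma=90\Z$. Then $I_q$ is a translate of $I_p$ by an element of $\Gamma$, so there are integers $k_0,N$ with
\[
 I_q+k_0T=I_p+Na .
\]
Let $I_q'=I_q+k_0T$, and $I_j'=I_j$ for $j\ne q$. Let $\phi$ be any window which is positive on the disjoint intervals $I_0',\dots,I_4'$, vanishes elsewhere, and satisfies
\begin{equation}\label{eq:w2}
 \phi(x+Na)=e^{2\pi x}\phi(x),\qquad x\in I_p .
\end{equation}
We may prescribe $\phi$ freely on the intervals $I_j$ with $j\ne q$. Smooth bumps give $\phi\in C_c^\infty(\R)$, and the constant $1$ gives a piecewise exponential polynomial.

(ii) \emph{The pairs $(3,1)$, $(2,1)$, $(4,1)$, $(4,2)$ are isolated for $I_0,\dots,I_4$.}
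Let $\|x\|$ denote the distance from $x$ to $T\Z$, and recall that $T/2=3a/2+90$. For each of the four pairs, $x\mapsto\|x\|$ maps $I_j-I_k$ onto $a+c_{jk}+(-1,1)$, where
\[
 c_{31}=\lambda+d,\qquad c_{21}=2\lambda,\qquad c_{41}=90-\lambda-d,\qquad c_{42}=90-\lambda+d .
\]
By \eqref{eq:d} and the bounds $15<\lambda\le30$, $2\le d\le 6$, these four numbers lie in $[\lambda+2,\,88-d]$, and any two of them differ by at least $2$. Up to order, the remaining pairs are of two kinds:
\begin{itemize}
\item for $(4,0)$ and $(4,3)$, we have $\|x\|>a+89-d$ on $I_j-I_k$;
\item for $(1,0)$, $(2,0)$, $(3,0)$, $(3,2)$ and all $(j,j)$, we have $\|x\|<a+\lambda+1$ on $I_j-I_k$.
\end{itemize}
So modulo $T$, each of the four intervals $I_j-I_k$ can meet no other difference set except $I_k-I_j$. On these four intervals $0<\|x\|<T/2$. Therefore $I_j-I_k$ and $I_k-I_j$ lie in opposite open halves of $\R/T\Z$, and the claim follows.

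(iii) \emph{The signals are proportional on the short intervals.}
Let $f$ be $1$-nonseparable and let $g$ have the same measurements. For $m\in\Z$ put
\[
 u_q=\tau_{-k_0T}f_{m,I_q'},\qquad u_j=f_{m,I_j}\quad(j\ne q),\qquad u=\sum_ju_j,
\]
and define $v_j$ and $v$ from $g$ in the same way. Then $u_j$ and $v_j$ are carried by $I_j$, and $\hat v_j/\hat u_j=R_{m,I_j'}$. A translation by $k_0T$ does not change a Fourier transform at the points $n/T$. So by \eqref{eq:pieces}, Lemma~\ref{lem:iso} applies. Writing $R_j=R_{m,I'_j}$, we obtain
\[
 R_2R_1^\#=R_3R_1^\#=R_4R_1^\#=R_4R_2^\#=1 .
\]
Hence $R_1,\dots,R_4$ are all equal to one function $P_m$, and $P_mP_m^\#=1$.

By Lemma~\ref{lem:link} and \eqref{eq:w2}, $P_m(z)=P_{m+N}(z+i)$. Consequently,
\[
 1=P_m(z)P_m^\#(z)=P_{m+N}(z+i)\,P_{m+N}^\#(z-i)=\frac{P_{m+N}(z+i)}{P_{m+N}(z-i)} .
\]
Since $m$ is arbitrary, Lemma~\ref{lem:per} shows that each $P_m$ is a constant $c_m\in\mathbb T$. That is, $v_j=c_mu_j$ for $1\le j\le4$.

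(iv) \emph{The signals are proportional on the main interval.}
Put
\[
 w=\overline{c_m}\,v_0-u_0,\qquad h=\tfrac12w+u_0+u_1+u_2+u_3,\qquad y=\tau_{-T/2}u_4 .
\]
Then $\overline{c_m}\,v=u+w$, and so
\[
 v*v^*-u*u^*=w*h^*+h*w^*+\tau_{-T/2}(w*y^*)+\tau_{T/2}(y*w^*).
\]
By \eqref{eq:per}, $\Pi_T(A+\tau_{T/2}C)=0$, where
\[
 A=w*h^*+h*w^*,\qquad C=w*y^*+y*w^* .
\]
The measure $A$ is carried by $\{|x|<a+\lambda+1\}$, and $C$ is carried by $\{|x|<a/2+d+1\}$. The two radii add up to at most $3a/2+38<T/2$. Thus $A$ and $\tau_{T/2}C$ are carried by intervals which are mapped injectively onto disjoint arcs of $\R/T\Z$. It follows that $A=C=0$.

Suppose that $w\ne0$. Since $u_1,u_2,u_4$ are nonzero, so are $h$ and $y$. By \eqref{eq:mid},
\[
 \cen h=\cen w=\cen y .
\]
The leftmost and rightmost points of $\supp h$ lie in the closures of $I_1$ and $I_2=-I_1$, respectively. Hence $|\cen h|\le1/2$. But $y$ is carried by $\langle d\rangle$, so $\cen y\ge3/2$. This contradiction shows that $w=0$.

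We have proved that $g=c_mf$ on $ma+I_0$ for every $m$. These intervals cover $\R$, and consecutive ones share an open interval of length $1$, on which $f\ne0$. Hence all $c_m$ are equal.
\end{proof}

\subsection{Redundancy less than three}
For measures, we reduce the lower bound to the finite-dimensional argument of \cite{GSWX}. To obtain smooth counterexamples we must also solve an underdetermined system which mixes multiplications and convolutions. The next lemma does this by the dimension count commonly used to prove Ore's condition for algebras of polynomial growth.

\begin{lemma}\label{lem:ore}
Let $J<2K$ and $\rho>0$, and let $\chi_{jk}$, $1\le j\le J$, $1\le k\le K$, be exponential polynomials. Then there is $\rho_0\in(0,\rho)$ with the following property. For any $U_1,\dots,U_J\in\mathcal M_c$ supported in $[-\rho_0,\rho_0]$, there are $v_1,\dots,v_K\in C_c^\infty(-\rho,\rho)$, not all zero, such that the functions $V_j=\sum_k\chi_{jk}v_k$ satisfy
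\begin{equation}\label{eq:UV}
 U_j^**V_j+U_j*V_j^*=0
\end{equation}
for every $j$.
\end{lemma}

\begin{proof}
Choose a finite-dimensional space $\mathcal E$ of exponential polynomials which contains $1$ and all $\chi_{jk}$ and is invariant under translations and under $\theta\mapsto\theta^*$. Let $\mathcal E_n$ be the span of all products of $n$ elements of $\mathcal E$. It has the same invariance properties, and $d_n:=\dim\mathcal E_n\le(n+1)^{\dim\mathcal E}$. Since $J<2K$ and $d_n$ does not grow exponentially, we can fix $n$ with
\[
 Q:=Jd_{n+1}<2Kd_n .
\]
Put $\rho_0=\rho/(Q+3)$. Choose bases $\{\theta_p\}$ of $\mathcal E_n$ and $\{\vartheta_q\}$ of $\mathcal E_{n+1}$ consisting of Hermitian functions. By translation invariance, there are continuous functions $h_{jkpq}$ with
\[
 (\chi_{jk}\theta_p)(t-y)=\sum_q\vartheta_q(t)\,h_{jkpq}(y).
\]

We look for $v_k$ of the form $\sum_p\theta_p\,\gamma_{kp}$ with $\gamma_{kp}\in C_c^\infty(\R)$. Put $G_{jkpq}=h_{jkpq}U_j^*$. Then
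\[
 U_j^**V_j=\sum_q\vartheta_qW_{jq},\qquad\text{where}\quad W_{jq}=\sum_{k,p}G_{jkpq}*\gamma_{kp}.
\]
Since $U_j*V_j^*=(U_j^**V_j)^*$, equation \eqref{eq:UV} holds if $W_{jq}+W_{jq}^*=0$ for all $q$. Write $\gamma_{kp}=\alpha_{kp}+i\alpha'_{kp}$ with $\alpha_{kp},\alpha'_{kp}$ Hermitian. The conditions become
\begin{equation}\label{eq:sys}
 \sum_{k,p}\Big((G_{jkpq}+G_{jkpq}^*)*\alpha_{kp}+i(G_{jkpq}-G_{jkpq}^*)*\alpha'_{kp}\Big)=0\qquad\text{for all }j,q .
\end{equation}
This is a homogeneous system of $Q$ equations in $2Kd_n>Q$ unknowns over the commutative ring of Hermitian elements of $\mathcal M_c$. Its coefficients are supported in $[-\rho_0,\rho_0]$.

Take a nonzero minor of maximal size, the empty minor being the Dirac measure, and adjoin one more column. The resulting cofactors, completed by zeros, form a nonzero solution $(\alpha_{kp},\alpha'_{kp})$ of \eqref{eq:sys}. It consists of Hermitian measures supported in $[-Q\rho_0,Q\rho_0]$. The measures $\mu_{kp}=\alpha_{kp}+i\alpha'_{kp}$ are then not all zero.

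For $\eta\in C_c^\infty(-2\rho_0,2\rho_0)$, put
\[
 v_k^\eta=\sum_p\theta_p\cdot(\mu_{kp}*\eta)\in C_c^\infty(-\rho,\rho).
\]
If $\eta$ is Hermitian, then $(\alpha_{kp}*\eta,\alpha'_{kp}*\eta)$ also solves \eqref{eq:sys}, so the functions $v_k^\eta$ satisfy \eqref{eq:UV}. It remains to find a Hermitian $\eta$ for which they are not all zero.

Suppose that there is none. By complex linearity, $v_k^\eta=0$ for all $k$ and all $\eta$. Take $\eta=\tau_y\eta_0$, where $0\ne\eta_0\in C_c^\infty(-\rho_0,\rho_0)$ and $|y|<\rho_0$. Evaluating at $t+y$ gives
\[
 \sum_p\theta_p(t+y)\,(\mu_{kp}*\eta_0)(t)=0,\qquad t\in\R,\ |y|<\rho_0 .
\]
The entire functions $\theta_p$ are linearly independent on every interval. Hence $\mu_{kp}*\eta_0=0$, and so $\mu_{kp}=0$, for all $k,p$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let all windows be supported in $[-B,B]$. We proceed in three steps.

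(i) \emph{Reduction to finitely many equations.}
Since $rT/a<3$, there is an integer $s\ge2$ with $rTs/a<3(s-1)$. Choose an integer $N\ge1$ such that $\varepsilon:=T/N<L/(s+1)$. For an integer $M\ge1$, let
\[
 \mathcal K=\{k\in\Z:0<k<sM,\ s\nmid k\},\qquad K=\#\mathcal K=(s-1)M .
\]
Let $\mathcal S$ be the set of $m\in\Z$ for which $[ma-B,ma+B]$ meets $[0,(sM+1)\varepsilon]$, and let
\[
 \mathcal J=\{1,\dots,r\}\times\mathcal S\times\{0,\dots,N-1\}.
\]
Then $\#\mathcal J\le rTsM/a+O(1)$ as $M\to\infty$. We fix $M$ so large that
\begin{equation}\label{eq:count}
 \#\mathcal J<3K .
\end{equation}

Let $x_0\in(0,\varepsilon)$ and $x_k=x_0+k\varepsilon$. We look for signals
\[
 f=\sum_{k\in\Z}\tau_{x_k}(u_k+v_k),\qquad g=\sum_{k\in\Z}\tau_{x_k}(u_k-v_k),
\]
with all $u_k,v_k$ supported in $(-\varepsilon/2,\varepsilon/2)$. For a nonzero measure $\beta$ to be chosen, we prescribe
\[
 u_k=2^{-|k|}\beta\quad(k\in s\Z),\qquad u_k=0\quad(k\notin\mathcal K\cup s\Z),\qquad v_k=0\quad(k\notin\mathcal K).
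\]
Every open interval of length $L$ contains a cell $x_k+(-\varepsilon/2,\varepsilon/2)$ with $k\in s\Z$, and on such a cell $f=g\ne0$. So $f$ and $g$ are $L$-nonseparable, and they agree up to a global phase only if all $v_k$ vanish.

For $j=(l,m,\nu)\in\mathcal J$ and $k\in\Z$, put
\[
 \chi_{jk}(t)=e^{-2\pi i\nu k/N}\,\overline{\phi_l(x_k+t-ma)},\qquad
 U_j=\sum_{k\in\Z}\chi_{jk}u_k,\qquad V_j=\sum_{k\in\mathcal K}\chi_{jk}v_k .
\]
Only finitely many $\chi_{jk}$ are not identically zero on $(-\varepsilon/2,\varepsilon/2)$. For $n\equiv\nu\pmod N$, we have
\[
 |\mathcal V_{\phi_l}f(ma,nb)|=|\hat U_j(nb)+\hat V_j(nb)|,\qquad
 |\mathcal V_{\phi_l}g(ma,nb)|=|\hat U_j(nb)-\hat V_j(nb)| .
\]
For $m\notin\mathcal S$, the signals coincide on $[ma-B,ma+B]$. It therefore suffices to find $\beta$ and $(u_k,v_k)_{k\in\mathcal K}$, with some $v_k\neq0$, such that \eqref{eq:UV} holds for all $j\in\mathcal J$. We write
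\[
 A(t)=\big(\chi_{jk}(t)\big)_{j\in\mathcal J,\,k\in\mathcal K},\qquad
 D(t)=\Big(\sum_{k\in s\Z}2^{-|k|}\chi_{jk}(t)\Big)_{j\in\mathcal J}.
\]

(ii) \emph{Arbitrary windows.}
Take any $x_0$, and let $\beta$ be the Dirac measure at $0$. Put $u_k=\zeta_k\beta$ and $v_k=\xi_k\beta$ for $k\in\mathcal K$, where $\zeta,\xi\in\C^K$. Then \eqref{eq:UV} reads
\begin{equation}\label{eq:fin}
 \operatorname{Re}\Big(\overline{(A(0)\zeta+D(0))_j}\,(A(0)\xi)_j\Big)=0,\qquad j\in\mathcal J .
\end{equation}
If $A(0)$ has rank less than $K$, take $\zeta=0$ and $0\ne\xi\in\ker A(0)$. Otherwise choose $K$ linearly independent rows, and choose $\zeta$ so that $A(0)\zeta+D(0)$ vanishes in these rows. By \eqref{eq:count}, fewer than $2K$ equations remain in \eqref{eq:fin}. They are real-linear and homogeneous in $\xi\in\C^K$, so they have a nonzero solution. The resulting $f$ and $g$ are finite measures.

(iii) \emph{Piecewise exponential polynomial windows.}
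Exclude the finitely many $x_0\in(0,\varepsilon)$ for which some $x_k-ma$, with $k\in\Z$ and $m\in\mathcal S$, is a break point of a window. Among the other values, choose $x_0$ so that the rank of $A(0)$ is maximal. Replacing $x_0$ by $x_0+t$ replaces $A(0)$ by $A(t)$. Hence there is $\rho\in(0,\varepsilon/2)$ such that, on $(-\rho,\rho)$, every $\chi_{jk}$ is an exponential polynomial, the rank of $A(t)$ is constant, and a fixed minor of that size has no zeros.

If the rank is less than $K$, Cramer's rule gives a smooth nonvanishing vector $\xi(t)$ with $A(t)\xi(t)=0$ for $|t|<\rho$. Take $0\ne\beta\in C_c^\infty(-\rho,\rho)$, and put $u_k=0$ and $v_k=\xi_k\beta$ for $k\in\mathcal K$. Then all $V_j$ vanish.

If the rank is $K$, let $\mathcal J_1$ be the set of rows of the fixed minor, and let $A_1$ and $D_1$ be the corresponding parts of $A$ and $D$. By \eqref{eq:count}, $\#(\mathcal J\setminus\mathcal J_1)<2K$. Let $\rho_0$ be given by Lemma~\ref{lem:ore} for the exponential polynomials which agree on $(-\rho,\rho)$ with $\chi_{jk}$, $j\in\mathcal J\setminus\mathcal J_1$, $k\in\mathcal K$. Take $0\ne\beta\in C_c^\infty(-\rho_0,\rho_0)$ and put
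\[
 (u_k(t))_{k\in\mathcal K}=-\beta(t)\,A_1(t)^{-1}D_1(t).
\]
Then $U_j=0$ for $j\in\mathcal J_1$, and every $U_j$ is supported in $[-\rho_0,\rho_0]$. Lemma~\ref{lem:ore} provides smooth $v_k$, not all zero, such that \eqref{eq:UV} also holds for $j\notin\mathcal J_1$.

In both cases $f$ and $g$ differ from $\sum_{k\in s\Z}2^{-|k|}\tau_{x_k}\beta$ by functions in $C_c^\infty(\R)$. Hence they are Schwartz functions.
\end{proof}

We can now identify the critical redundancy.

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bounds follow from Theorem~\ref{thm:main}(ii). Conversely, let $\Delta>3$ be irrational, and put $a=180L/(\Delta-3)$ and $b=1/(\Delta a)$. Then $1/(ab)=\Delta$ and $(1/b-3a)/180=L$. Let $\phi$ be a piecewise exponential polynomial window given by Theorem~\ref{thm:main}(i). The $r$ windows $\tau_{la}\phi$, $0\le l<r$, sampled on $ra\Z\times b\Z$, give the same measurements as $\phi$ on $a\Z\times b\Z$. Their redundancy is $\Delta$, which can be arbitrarily close to $3$.
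\end{proof}

\begin{remark}
Three questions are not settled here. The first is the case of redundancy exactly $3$. The second is whether one window suffices at the densities $3+1/k$, which include the endpoint $a=B$ in Theorem~\ref{thm:short}. The third is whether the counterexamples in Theorem~\ref{thm:main}(ii) can be taken to be functions, rather than measures, for arbitrary windows.
\end{remark}

\end{document}
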